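\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\begin{center}
{\large\bf Optimal speed in almost sure central limit theorems for drift estimators of fractional Ornstein-Uhlenbeck processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} We ask how fast the almost sure central limit theorem can hold, in Kolmogorov distance, for the $\sqrt n$-normalized error of an arbitrary drift estimator of the ergodic fractional Ornstein-Uhlenbeck process with known $H\in(1/2,1)$. For almost every drift, no limit law can be reached faster than $\log\log n/\log n$, and the efficient Gaussian law cannot be reached faster than $(\log\log\log n/\log n)^{1/2}$. Both orders are attained. The second is attained by maximum likelihood. The first is attained by feedback estimators, whose limit can be taken either Gaussian with a large variance or non-Gaussian with a variance arbitrarily close to the efficient one. For a Gaussian limit with $v>1$ times the efficient variance, the best exponent of $1/\log n$ is larger than $1/2$ and at most $1/2+13\sqrt{v-1}$.}

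\medskip
{\small\noindent{\bf Key words}: Almost sure central limit theorem; speed of convergence; convolution theorem; fractional Ornstein-Uhlenbeck process.}

\section{Introduction}

The almost sure central limit theorem (ASCLT) goes back to Brosamler \cite{Br}, Schatte \cite{Sc}, and Lacey and Philipp \cite{LP}. If $G_k$ is the standardized sum of $k$ independent copies of a square integrable variable, it says that, almost surely,
\[
\frac1{\log n}\sum_{k=1}^n\frac1k\ind{G_k\le z}\longrightarrow\phi(z)\qquad\text{for all }z\in\R,
\]
where $\phi$ is the standard normal distribution function. The convergence is slow. Under moment conditions the error obeys a law of the iterated logarithm of order $(\log\log\log n/\log n)^{1/2}$; see Cs\"org\H{o} and Horv\'ath \cite{CH} and Berkes and Horv\'ath \cite{BeH}.

Consider now the fractional Ornstein-Uhlenbeck process
\[
X_0=0,\qquad dX_t=-\theta X_t\,dt+dB_t,
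\]
where $\theta>0$ is unknown and $B$ is a fractional Brownian motion with known index $H\in(1/2,1)$. C\'enac and Es-Sebaiy \cite{CE} showed that the ASCLT survives division by a sequence tending to $1$. Combining this with the criterion of Bercu \emph{et al.}\ \cite{BNT}, they obtained the ASCLT for the least squares estimator (LSE) of Hu and Nualart \cite{HN} when $H<3/4$. A related model is treated by Alazemi \emph{et al.}\ \cite{ADE}. The asymptotic variance of the LSE is $2\theta v_H$, where
\[
v_H=\frac{4H-1}2\Big(1-\frac1{\cos 2\pi H}\Big)>1,
\]
while the maximum likelihood estimator (MLE) has the efficient variance $2\theta$.

Our aim is to find how far such a theorem can be improved, in its limit law and in its speed, when the estimator is free. By an \emph{estimator} we mean any sequence $\{\theta_k^*\}_{k\ge1}$ in which $\theta_k^*$ is a measurable function of $\{X_t,\,t\le k\}$ not depending on $\theta$. For a probability measure $\mu$ on $\R$, put
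\[
G_k=\sqrt{\frac k{2\theta}}\,(\theta_k^*-\theta),\qquad
K_n(\mu)=\sup_{z\in\R}\Big|\frac1{\log n}\sum_{k=1}^n\frac1k\ind{G_k\le z}-\mu((-\infty,z])\Big|.
\]
We write $\gamma_v$ both for the law $\mathcal N(0,v)$ and for its density. The LSE itself is defined through a Skorohod integral, which depends on $\theta$. We use only its limit law $\gamma_{v_H}$, as a target.

\medskip
\emph{On the side of lower bounds}, we prove the following for every estimator and almost every $\theta$. The distance $K_n(\mu)$ is never $o(\log\log n/\log n)$, and the logarithmic averages cannot be replaced by arithmetic ones (Theorem \ref{any}). The distance $K_n(\gamma_1)$ is never of smaller order than the classical speed (Theorem \ref{eff}). The distance $K_n(\gamma_v)$ is never $O((\log n)^{-\beta})$ with $\beta>1/2+13\sqrt{v-1}$ (Theorem \ref{near}).

\medskip
\emph{On the side of examples}, which work for every $\theta>0$, the MLE attains the second bound (Theorem \ref{mle}). The classical speed is not a barrier, however. Every $\gamma_v$ with $v>1$, and in particular the limit law of the LSE, can be reached with an exponent $\beta>1/2$. The optimal speed $\log\log n/\log n$ is attained for $\gamma_v$ when $v\ge81$, and also for non-Gaussian laws with variance arbitrarily close to $1$ (Theorem \ref{fast} and Corollary \ref{cor}). So the optimal speed costs an arbitrarily small loss of efficiency in general, but a loss bounded away from zero if the limit has to be Gaussian. We do not determine the best exponent for $\gamma_v$ when $1<v<81$.

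\medskip
The closest earlier lower bounds that we know are the convolution theorem of H\'ajek \cite{Ha}, its almost everywhere version due to Le Cam (see \cite[Chapter 8]{vdV}), and the bound on cumulative risk used by Barron and Hengartner \cite{BaH}. They constrain the limit and say nothing about the speed. To our knowledge, neither a lower bound on the speed for arbitrary estimators nor an estimator beating the classical speed at every parameter was available.

Section 2 collects what we need about the likelihood and gives a quantitative form of the lemmas of \cite{CE} on random ratios. The lower bounds are proved in Section 3, and the estimators are built in Section 4.

\section{Preliminaries}

Let $P_\theta$ be the law of $X$, which makes sense for all real $\theta$, and let $\{\mathcal F_t\}$ be the filtration of $X$. The following statement is due to Kleptsyna and Le Breton \cite{KL}, except for its last sentence, which is in Bercu \emph{et al.}\ \cite[proof of Proposition 2]{BCS}.

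\begin{theorem}[\cite{KL,BCS}]\label{lik}
There are continuous adapted processes $Y$ and $S$, starting from $0$ and not depending on $\theta$, with $S$ strictly increasing, such that for every real $\theta$ the process $Y-\theta S$ is a $P_\theta$-local martingale with bracket $S$, and
\[
\frac{dP_\theta}{dP_0}\Big|_{\mathcal F_t}=\exp\big(\theta Y_t-\tfrac12\theta^2S_t\big).
\]
If $\theta>0$ and $|a|$ is small, $\E_\theta\exp\big(at^{-1/2}(S_t-t/2\theta)\big)$ has a finite limit as $t\to\infty$.
\end{theorem}

Thus the MLE is the ratio $Y_t/S_t$. Put $t_k=\log(1+S_k)$ and $\bar t_k=\log(k/2\theta)$. For $\theta>0$, the Borel-Cantelli lemma gives
\begin{equation}\label{clock}
t_k=\bar t_k+O(k^{-1/2}\log k)\qquad P_\theta\text{-a.s.}
\end{equation}
Moreover $S_\infty=\infty$ under every $P_\theta$, $\theta\in\R$. Indeed, on $\{S_\infty<\infty\}$ the density of $P_1$ with respect to $P_\theta$ on $\mathcal F_t$ has a positive limit, and this event is $P_1$-null by (\ref{clock}).

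We change time. Define $\tau_t$ by $1+S_{\tau_t}=e^t$, and set
\[
\G_t=\mathcal F_{\tau_t},\qquad m_t=e^{-t}Y_{\tau_t},\qquad W_t=-\int_0^te^{r/2}\,dm_r,\qquad \zeta_t=e^{t/2}(m_t-\theta).
\]
The processes $m$ and $W$ are observable. Each $t_k$ is a stopping time for $\{\G_t\}$, and $\theta^*_k$ is $\G_{t_k}$-measurable.

Let $\PP$ be the joint law of $(\theta,X)$ when $\theta$ has law $\gamma_1$, and let $\E$ be its expectation. By Theorem \ref{lik}, the law of $\theta$ given $\G_t$ is $\mathcal N(m_t,e^{-t})$. Hence $m$ is a continuous $\PP$-martingale converging to $\theta$, and its bracket is $1-e^{-t}$. It follows that $W$ is a $\{\G_t\}$-Brownian motion under $\PP$ and that
\begin{equation}\label{zeta}
\zeta_t=\int_t^\infty e^{(t-r)/2}\,dW_r .
\end{equation}
So under $\PP$, $\zeta$ is a stationary Ornstein-Uhlenbeck process with marginal law $\gamma_1$, and $\{\zeta_r,\,r\ge t\}$ is independent of $\G_t$. Under $P_\theta$, by the Dambis-Dubins-Schwarz theorem, $\zeta$ is the same diffusion started from $-\theta$. Therefore
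\begin{equation}\label{equiv}
\text{the laws of $\{\zeta_t,\,t\ge1\}$ under $\PP$ and under any $P_\theta$ are equivalent.}
\end{equation}
The usual Gaussian estimates give, almost surely,
\begin{equation}\label{mod}
\zeta_t=O(\sqrt{\log t}),\qquad \sup_{|r-t|\le e^{-2t/5}}|\zeta_r-\zeta_t|=o(e^{-t/6}).
\end{equation}

For a measurable path $x$, write
\[
\Delta_u(x,\mu)=\sup_{t\le u}\,\sup_{z\in\R}\Big|\int_0^t\big(\ind{x_r\le z}-\mu((-\infty,z])\big)dr\Big|.
\]

\begin{lemma}\label{lil}
Let $f(x)=e^{-x^2/2}$. There is a constant $c_0>0$ such that, almost surely,
\[
\Delta_u(\zeta,\gamma_1)=O(\sqrt{u\log\log u}),\qquad
\liminf_{u\to\infty}\frac{\int_0^uf(\zeta_t)dt-u\int fd\gamma_1}{\sqrt{u\log\log u}}=-2c_0 .
\]
\end{lemma}

\begin{proof}
Cut the path at its successive returns to $0$ after a visit to $1$. The cycles are i.i.d.\ and their lengths have finite variance, so incomplete cycles contribute $o(\sqrt u)$. The integral of $f-\int fd\gamma_1$ over a cycle is centered and nondegenerate, and the second claim is the Hartman-Wintner theorem.

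The time spent in $(-\infty,z]$ during a cycle is a continuous nondecreasing process in $z$, bounded by the length of the cycle. Such a process satisfies the central limit theorem in $C[-\infty,\infty]$, see \cite[Example 2.11.16]{VW}. A variable with square integrable norm in a separable Banach space which satisfies the central limit theorem also satisfies the law of the iterated logarithm \cite[Chapter 10]{LT}. This gives the first claim.
\end{proof}

The next lemma keeps track of the speed in the argument used in \cite{CE} for ratios and sums.

\begin{lemma}\label{ratio}
Let $\mu$ have a density bounded by $C/(1+|z|)$. Suppose that $|G_k-x_t|\le k^{-1/6}(1+|x_t|)$ for all large $k$ and all $t\in[\bar t_k,\bar t_{k+1})$. Then
\[
K_n(\mu)\log n\le2\Delta_{\log n}(x,\mu)+O(\log\log n).
\]
\end{lemma}

\begin{proof}
The indices $k\le(\log n)^6$ have total weight $O(\log\log n)$. For the others, with $\eta=2(1+|z|)/\log n$,
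\[
\ind{x_t\le z-\eta}\le\ind{G_k\le z}\le\ind{x_t\le z+\eta}.
\]
Integrate in $t$, using $\bar t_{k+1}-\bar t_k=1/k+O(k^{-2})$ and the bound $\mu([z-\eta,z+\eta])=O(1/\log n)$, which is uniform in $z$.
\end{proof}

Below, $C$ denotes a deterministic constant which may change from line to line. The constants in almost sure $O(\cdot)$ statements may be random.

\section{Lower bounds in almost sure central limit theorems}

In this section $H\in(1/2,1)$ and the estimator $\{\theta^*_k\}$ is arbitrary.

\begin{theorem}\label{any}
For Lebesgue almost every $\theta>0$, the following hold $P_\theta$-almost surely, simultaneously for all probability measures $\mu$.
\begin{enumerate}
\item[(a)] If $K_n(\mu)\to0$, then $\mu=\gamma_1*\nu$ for some probability measure $\nu$.
\item[(b)] $\displaystyle\limsup_{n\to\infty}\frac{\log n}{\log\log n}K_n(\mu)>0$.
\item[(c)] The arithmetic means $\frac1n\sum_{k\le n}\delta_{G_k}$ do not form a tight sequence.
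\end{enumerate}
\end{theorem}

\begin{theorem}\label{eff}
For Lebesgue almost every $\theta>0$, $P_\theta$-almost surely,
\[
\limsup_{n\to\infty}\sqrt{\frac{\log n}{\log\log\log n}}\;K_n(\gamma_1)\ge c_0 .
\]
\end{theorem}

\begin{theorem}\label{near}
Let $v\ge1$ and $\beta>\frac12+13\sqrt{v-1}$. For Lebesgue almost every $\theta>0$, $P_\theta$-almost surely,
\[
\limsup_{n\to\infty}\,(\log n)^\beta K_n(\gamma_v)=\infty .
\]
\end{theorem}

\begin{remark}
An exceptional set is unavoidable. For a fixed $\theta_0$ and any deterministic sequence $\{x_k\}$, the estimator $\theta_0+\sqrt{2\theta_0/k}\,x_k$ has $G_k=x_k$ under $P_{\theta_0}$.
\end{remark}

By Fubini's theorem it is enough to argue $\PP$-almost surely on $\Omega_c=\{\theta>0,\ |\log2\theta|<c\}$, for a fixed integer $c$. Put
\[
w_k=\frac1k\ind{|t_k-\log k|\le c},\qquad V_k=e^{t_k/2}(\theta_k^*-m_{t_k}),\qquad \xi_k=e^{t_k/2}(\theta^*_k-\theta)=V_k+\zeta_{t_k}.
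\]
Both $w_k$ and $V_k$ are $\G_{t_k}$-measurable. On $\Omega_c$, by (\ref{clock}),
\begin{equation}\label{Gxi}
w_k=1/k\ \text{ for large }k,\qquad G_k=\xi_k\big(1+O(k^{-1/3})\big).
\end{equation}
On the whole space, for every $t$,
\begin{equation}\label{mass}
\sum_{t\le t_k\le t+1}w_k\le2c+2,\qquad\text{and hence}\qquad \sum_{t_k\le t}w_ke^{(t_k-t)/2}\le C.
\end{equation}
The three theorems rest on the three lemmas below.

\begin{lemma}\label{dec}
Let $F_k$ be uniformly bounded, $\G_{t_k}$-measurable random $C^2$ functions with $\|F_k'\|_\infty\le\ell_k\le\ell$, where $\ell$ is a constant. There is a continuous martingale $M$ with $M_0=0$ and $\langle M\rangle_t\le C\sum_{t_k\le t}w_k\ell_k^2$ such that, for all $t$,
\[
\Big|\sum_{t_k\le t}w_k\Big(F_k(\zeta_{t_k})-\int F_k\,d\gamma_1\Big)-M_t\Big|\le C\ell(1+|\zeta_t|).
\]
\end{lemma}

\begin{lemma}\label{window}
For every $z>0$ there is $c_z>0$ such that, almost surely on $\Omega_c$, there are pairs $n<n'$ with $n$ arbitrarily large for which
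\[
\log\frac{n'}n\ge c_z\log\log n'\qquad\text{and}\qquad\sum_{n<k\le n'}\frac1k\ind{|G_k|\le z}\le\frac14\log\frac{n'}n .
\]
\end{lemma}

\begin{lemma}\label{gap}
Fix $0<\delta<1/26$ and $C_0>0$. For a large integer $u$ let $\lambda^2=\log u/(1-8\delta)$. Let $M$ be the complex martingale constructed in the proof of Lemma \ref{dec} for $F_k(x)=e^{\ii\lambda(x+V_k)}$, and put
\[
A_t=\sum_{t_k\le t}w_ke^{\ii\lambda V_k}.
\]
If $u$ is large enough, then for every stopping time $T\le u$ with $|M_T|\le C_0ue^{-\lambda^2/2}$,
\[
\E\sup_{t\le T}|A_t|\le u\,e^{-2\delta^2\lambda^2/3}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{any}]
(a) Let $\varphi$ run through a countable family of smooth compactly supported functions which is dense in $C_0(\R)$. Lemma \ref{dec} with $F_k=\varphi(\cdot+V_k)$, the martingale law of large numbers and (\ref{Gxi}) give
\[
\sum_{k\le n}\frac1k\varphi(G_k)=\sum_{k\le n}\frac1k(\varphi*\gamma_1)(V_k)+o(\log n).
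\]
Let $\nu$ be a vague limit point of the logarithmic averages of the $\delta_{V_k}$. Then $\mu=\gamma_1*\nu$, and so $\nu$ has mass one.

(b) Choose an integer $z$ with $\mu((-z,z])\ge1/2$. The sum in Lemma \ref{window} is at least
\[
\tfrac12\log(n'/n)-2K_n(\mu)\log n-2K_{n'}(\mu)\log n'.
\]
Hence $K_n(\mu)\log n+K_{n'}(\mu)\log n'\ge\frac18c_z\log\log n'$ along the pairs of that lemma.

(c) Under tightness there is an integer $z$ with $\#\{k\le n:|G_k|\le z\}\ge n/2$ for all $n$. By Abel summation the sum in Lemma \ref{window} is then at least $\frac12\log(n'/n)-O(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{eff}]
Take $F_k(x)=f(x+V_k)-f(x)$ with $f(x)=e^{-x^2/2}$. We may choose $\ell_k=C\min(|V_k|,1)$, and
\[
\int F_k\,d\gamma_1=2^{-1/2}\big(e^{-V_k^2/4}-1\big)\le-\ell_k^2/C .
\]
Lemma \ref{dec} gives $\sum_{t_k\le t}w_kF_k(\zeta_{t_k})\le M_t-\langle M\rangle_t/C+C(1+|\zeta_t|)$. The process $M-\langle M\rangle/C$ is almost surely bounded above. Using (\ref{clock}), (\ref{mod}) and (\ref{Gxi}), we obtain
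\[
\sum_{k\le n}\frac1kf(G_k)\le\int_0^{\log n}f(\zeta_t)\,dt+O(\sqrt{\log\log n}).
\]
Since $f$ vanishes at infinity and has total variation $2$, the left side is at least $\big(\int fd\gamma_1-2K_n(\gamma_1)\big)\log n$. Lemma \ref{lil} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{near}]
By Theorem \ref{any}(b) we may assume $\beta<1$. Choose $\delta>\sqrt{v-1}$ with $\frac12+13\delta<\beta$, so that $\delta<1/26$. With the notation of Lemma \ref{gap}, put $b=ue^{-v\lambda^2/2}$. We have
\[
\frac{v}{2(1-8\delta)}\le\frac{1+\delta^2}{2(1-8\delta)}\le\frac12+6\delta<\beta,
\]
so $b$ exceeds $u^{1-\beta}$ by a positive power of $u$.

Let $E$ be the part of $\Omega_c$ where $K_n(\gamma_v)=O((\log n)^{-\beta})$. Consider the continuous function which equals $e^{\ii\lambda x}$ for $|x|\le\log u$ and is constant on each of the two remaining half-lines. Its total variation is $2\lambda\log u$. By (\ref{Gxi}), its values at $G_k$ and $\xi_k$ differ by $O(k^{-1/3}\lambda\log u)$. On $E$, the indices with $t_k\le u$ and $|\xi_k|>\log u$ have total weight $O(u^{1-\beta})$. Testing against this function, we get, almost surely on $E$,
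\[
\sup_{t\le u}\Big|\sum_{t_k\le t}w_ke^{\ii\lambda\xi_k}-\frac{bt}u\Big|=O(u^{1-\beta}\lambda\log u)=o(b).
\]
By Lemma \ref{dec} and (\ref{mod}), this means that
\begin{equation}\label{line}
\sup_{t\le u}\big|M_t+e^{-\lambda^2/2}A_t-bt/u\big|=o(b)\qquad\text{a.s.\ on }E.
\end{equation}

Let $T$ be the minimum of $u$ and the first time at which $|M|$ reaches $(2c+4)ue^{-\lambda^2/2}$. By (\ref{mass}) and (\ref{line}), $T=u$ on $E$ for large $u$. Since $\delta^2>v-1$, Lemma \ref{gap} gives $e^{-\lambda^2/2}\,\E\sup_{t\le T}|A_t|=o(b)$. Consequently, for each $\eta\in(0,1)$,
\[
\PP(E)\le\liminf_{u\to\infty}\PP\Big(\sup_{t\le u}|M_t-bt/u|<\eta b\Big).
\]
On the last event the continuous martingale $\re M$ reaches $(1-\eta)b$ before $-\eta b$. This has probability at most $\eta$. Hence $\PP(E)=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dec}]
For $t\ge t_k$ we have $\zeta_{t_k}=e^{t_k/2}(m_{t_k}-m_t)+e^{(t_k-t)/2}\zeta_t$. Put
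\[
M^k_t=\int F_k\big(e^{t_k/2}(m_{t_k}-m_t)+e^{(t_k-t)/2}x\big)\gamma_1(x)\,dx .
\]
This differs from $F_k(\zeta_{t_k})$ by at most $\ell_ke^{(t_k-t)/2}(1+|\zeta_t|)$, and $M_{t_k}^k=\int F_kd\gamma_1$. By It\^o's formula, $M^k-M^k_{t_k}$ is a stochastic integral with respect to $W$ whose integrand is bounded by $\ell_ke^{(t_k-t)/2}$. Set $M_t=\sum_{t_k\le t}w_k(M^k_t-M^k_{t_k})$. Both claims follow from (\ref{mass}), with the Cauchy-Schwarz inequality for the bracket.
\end{proof}

\begin{proof}[Proof of Lemma \ref{window}]
The variable $\eta_j=e^{j/2}(m_{j+1}-m_j)$ has law $\gamma_{1-1/e}$, is $\G_{j+1}$-measurable and is independent of $\G_j$. For integers $J,\ell\ge1$ consider
\[
Z=\sum_{J\le t_k<J+\ell}w_k\ind{e^{t_k/2}|\theta^*_k-m_{J+\ell+1}|\le z+2}.
\]
Let $g$ be the density of the uniform law on $[-R,R]$ with respect to $\gamma_{1-1/e}$, and let $C_R\ge e$ be a bound for $g$. Let $Q$ have density $\prod_{j=J+1}^{J+\ell}g(\eta_j)$ with respect to $\PP$.

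Under $Q$, for $J\le j<J+\ell$, the variables $\eta_{j+1},\dots,\eta_{J+\ell}$ are i.i.d.\ uniform and independent of $\G_{j+1}$. If $j\le t_k<j+1$, the coefficient of $\eta_{j+1}$ in $e^{t_k/2}m_{J+\ell+1}$ is at least $e^{-1/2}$. So the $k$th indicator has conditional mean at most $2(z+2)/R$ given $\G_{j+1}$. By (\ref{mass}) we can fix $R$, depending only on $z$ and $c$, so that $\E_Q(Z\mid\G_J)\le\ell/10$. Then
\[
\PP(Z\le\ell/5\mid\G_J)\ge C_R^{-\ell}\,Q(Z\le\ell/5\mid\G_J)\ge\tfrac12C_R^{-\ell}.
\]

Take $J=i^2$ and $\ell=\lfloor\log i/\log C_R\rfloor$. The last bound is at least $1/(2i)$, and the event belongs to $\G_{(i+1)^2}$. By L\'evy's conditional Borel-Cantelli lemma, $Z\le\ell/5$ for infinitely many $i$.

Replacing $m_{J+\ell+1}$ by $\theta$ changes $e^{t_k/2}(\theta_k^*-m_{J+\ell+1})$ by $e^{(t_k-J-\ell-1)/2}|\zeta_{J+\ell+1}|$. By (\ref{mod}) and (\ref{mass}), this is at most $1$ except for indices of total weight $O(\log\log J)=o(\ell)$. In view of (\ref{Gxi}), the indices of the window with $|G_k|\le z$ thus have total weight at most $\ell/5+o(\ell)$. Finally, by (\ref{clock}), the window has the form $n<k\le n'$ with $\log(n'/n)=\ell+o(1)$ and $\log\log n'\sim2\log i$.
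\end{proof}

\begin{proof}[Proof of Lemma \ref{gap}]
We show that smallness of $M$ passes to many iterated integrands, as in Norris's lemma \cite{No}. This acts as a gap in the spectrum of the sequence $e^{\ii\lambda\xi_k}$. Then we use the principle behind Szeg\H{o}'s prediction theorem: a process with a spectral gap cannot follow fresh Brownian increments.

In this proof $\lesssim$ denotes an inequality up to a deterministic factor $(\log u)^C$. Let $d=\lfloor\delta\lambda^2\rfloor$, and note that $e^{4d}\le u^{1/4}$.

\emph{Step 1: iterated integrands.} For $t\ge t_k$ and $j\ge0$ put
\[
\kappa_k(t)=\lambda e^{(t_k-t)/2},\qquad e_k(t)=w_k\exp\big(\ii\lambda e^{t_k/2}(\theta_k^*-m_t)\big),\qquad
\Sigma_j(t)=\sum_{t_k\le t}\kappa_k(t)^je^{-\kappa_k(t)^2/2}e_k(t).
\]
Then $M=\Sigma_0-e^{-\lambda^2/2}A$, and It\^o's formula gives
\[
d\Sigma_j=-\tfrac j2\Sigma_j\,dt+\ii\Sigma_{j+1}\,dW+\lambda^je^{-\lambda^2/2}dA .
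\]
Since $\kappa^{j-1}e^{-\kappa^2/2}\le\sqrt{(j-1)!}$, (\ref{mass}) yields $|\Sigma_j|\le C\lambda\sqrt{(j-1)!}$ for $j\ge1$. Let $I_j=\frac1{(j-1)!}\E\int_0^T|\Sigma_j|^2dt$. By assumption,
\[
I_1=\E|M_T|^2\le C_0^2u^2e^{-\lambda^2}=C_0^2ue^{-8\delta\lambda^2}.
\]
Apply It\^o's formula to $|\Sigma_j|^2$, and bound the terminal value and the jumps by the uniform estimate above. This gives
\[
I_{j+1}\le I_j+C\lambda^2+C\lambda u\Big(\frac{\lambda^{2j}e^{-\lambda^2}}{j!}\Big)^{1/2},\qquad j\ge1 .
\]
For $j\le2d$, because $20\delta<1-e^{-2}$,
\[
\frac{\lambda^{2j}e^{-\lambda^2}}{j!}\le\exp\big(2j+e^{-2}\lambda^2-\lambda^2\big)\le e^{-16\delta\lambda^2}.
\]
Since also $ue^{-8d}\ge1$, we conclude that
\begin{equation}\label{Ij}
I_j\lesssim ue^{-8d},\qquad1\le j\le2d+1.
\end{equation}

\emph{Step 2: a filter.} Let $L_d(x)=\sum_j\binom dj(-x)^j/j!$ be the Laguerre polynomial. For $x\ge0$ one has $|L_d(x)|\le e^{x/2}$, see \cite[(7.21.3)]{Sz}, and the series shows that $L_d(-x)\le e^{2\sqrt{dx}}$. Define
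\[
\Phi(\kappa)=\kappa\,e^{-(\kappa^2-d)/2}L_d(\kappa^2-d)=\sum_{j=0}^dp_j\kappa^{2j+1}e^{-\kappa^2/2}.
\]
Using $\sqrt{(2j)!}\le(2d)^j$, we find $\sum_j|p_j|\sqrt{(2j)!}\le e^{d/2}L_d(-3d)\le e^{4d}$. In particular $|\Phi(\kappa)|\le e^{4d}\kappa$ for all $\kappa\ge0$, while $|\Phi(\kappa)|\le\kappa$ for $\kappa\ge\sqrt d$.

By (\ref{Ij}) and the Cauchy-Schwarz inequality, $\E\int_0^T|\sum_jp_j\Sigma_{2j+1}|\,dt\lesssim u$. Here $\sum_jp_j\Sigma_{2j+1}=\sum_k\Phi(\kappa_k)e_k$, and the terms with $\kappa_k>\sqrt d$ contribute at most $C\lambda$ by (\ref{mass}). So, with $h=\log(\lambda^2/d)$, which stays bounded,
\begin{equation}\label{Xi}
\E\int_0^T|\Xi(t)|\,dt\lesssim u,\qquad\text{where }\ \Xi(t)=\sum_{t_k\le t-h}\Phi(\kappa_k(t))e_k(t).
\end{equation}

\emph{Step 3: recovering $A$.} For $t\ge h$ let $\chi(t)=\exp\big(-\ii\lambda e^{(t-h)/2}(m_{t-h}-m_t)\big)$. At time $t=t_k+h+x$, $x\ge0$, we have $\kappa_k(t)=\sqrt d\,e^{-x/2}$ and $\chi(t)e_k(t)=w_ke^{\ii\lambda V_k}e^{\ii\lambda N_{k,x}}$, where
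\[
N_{k,x}=\int_0^xe^{-r/2}dW_{t_k+r}+(1-e^{x/2})\int_x^{x+h}e^{-r/2}dW_{t_k+r}.
\]
Put $\Gamma_k=\int_0^\infty\Phi(\sqrt d\,e^{-x/2})e^{\ii\lambda N_{k,x}}dx$. By (\ref{mass}) and $|\Phi(\kappa)|\le e^{4d}\kappa$,
\begin{equation}\label{rec}
\Big|\int_0^t\chi(r)\Xi(r)\,dr-\sum_{t_k\le t}w_ke^{\ii\lambda V_k}\Gamma_k\Big|\le C\lambda e^{4d}.
\end{equation}

By the strong Markov property, $\Gamma_k$ is independent of $\G_{t_k}$, and its mean $\Gamma$ does not depend on $k$. With $\rho=e^{-x/2}$, the variable $N_{k,x}$ is centered Gaussian with variance at most $1-\rho^2+(1-\rho)^2=2(1-\rho)$. Also $\Phi(\rho\sqrt d)\ge\rho L_d(-d(1-\rho))$. Substituting $y=1-\rho$, we get for large $u$
\begin{equation}\label{Gam}
\Gamma\ge2\int_0^1L_d(-yd)e^{-\lambda^2y}\,dy\ge\lambda^{-2}\Big(1+\frac d{\lambda^2}\Big)^d\ge e^{0.9\,\delta^2\lambda^2}.
\end{equation}
The middle inequality uses $\int_0^1y^je^{-\lambda^2y}dy\ge\frac12j!\lambda^{-2j-2}$, which holds for $j+1\le\lambda^2/2$ by Markov's inequality.

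It remains to replace $\Gamma_k$ by $\Gamma$ in (\ref{rec}). Let $\Gamma_k'$ be the integral defining $\Gamma_k$, restricted to $x\le\ell:=\lceil\log u\rceil$. Then $|\Gamma_k-\Gamma_k'|\lesssim1$. The variables
\[
Z_j=\sum_{j\le t_k<j+1}w_ke^{\ii\lambda V_k}(\Gamma_k'-\E\Gamma_k')
\]
are $\G_{j+2\ell}$-measurable and satisfy $\E(Z_j\mid\G_j)=0$ and $|Z_j|\lesssim e^{4d}$. The same bound holds for an incomplete block. Along each residue class modulo $2\ell$ the $Z_j$ are martingale differences, so Doob's inequality gives $\E\max_{J\le u}|\sum_{j<J}Z_j|\lesssim\sqrt u\,e^{4d}\le u$.

Together with (\ref{Xi}) and (\ref{rec}), this shows that $\Gamma\,\E\sup_{t\le T}|A_t|\lesssim u$. The lemma follows from (\ref{Gam}).
\end{proof}

\section{Estimators for the fractional Ornstein-Uhlenbeck process}

\subsection{Efficient case}

The order in Theorem \ref{eff} is exact.

\begin{theorem}\label{mle}
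Assume $H\in(1/2,1)$ and let $\theta_k^*=Y_k/S_k$. For every $\theta>0$, $P_\theta$-almost surely,
\[
K_n(\gamma_1)=O\Big(\sqrt{\frac{\log\log\log n}{\log n}}\Big).
\]
\end{theorem}

\begin{proof}
We have $\theta^*_k=m_{t_k}(1+1/S_k)$. By (\ref{clock}) and (\ref{mod}), $G_k-\zeta_t=o(k^{-1/6})$ uniformly for $t\in[\bar t_k,\bar t_{k+1})$. Apply Lemmas \ref{ratio} and \ref{lil}.
\end{proof}

\subsection{Non-efficient case}

The current error of an estimator is unknown to the statistician, but its old errors are known very accurately. We use them to correct the distribution of the future ones.

\begin{theorem}\label{fast}
Assume $H\in(1/2,1)$. For every $s>0$ there is $\rho\in[0,1/2)$, equal to $0$ when $s\ge80$, with the following property. Let $\nu=p\gamma_s$ be a probability density, where $p$ is a strictly positive polynomial, and let $\mu=\gamma_1*\nu$. There is an estimator such that, for every $\theta>0$, $P_\theta$-almost surely,
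\[
K_n(\mu)=O\Big(\frac{\log\log n}{(\log n)^{1-\rho}}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Assume $H\in(1/2,1)$. Each of the following holds for some estimator, $P_\theta$-almost surely for every $\theta>0$.
\begin{enumerate}
\item[(a)] Given $v>1$: $K_n(\gamma_v)=O((\log n)^{-\beta})$ for some $\beta=\beta(v)>1/2$.
\item[(b)] Given $v\ge81$: $K_n(\gamma_v)=O(\log\log n/\log n)$.
\item[(c)] Given $\varepsilon>0$: $K_n(\mu)=O(\log\log n/\log n)$ for some law $\mu$ with $\int x^2d\mu<1+\varepsilon$.
\end{enumerate}
\end{corollary}

Part (a) applies to the limit law $\gamma_{v_H}$ of the LSE for every $H\in(1/2,3/4)$. Part (b) applies to it when $H$ is close enough to $3/4$. By Theorem \ref{any}, the speed in (b) and (c) cannot be improved.

\begin{proof}[Proof of Corollary \ref{cor}]
For (a) and (b) take $p=1$ and $s=v-1$. For (c) take $s=80$. Polynomials are dense in $L^2((1+x^2)\gamma_{80})$. Approximating a unit vector of $L^2(\gamma_{80})$ supported near $0$, we find a polynomial $q$ with $\int q^2\gamma_{80}=1$ and $\int x^2q^2\gamma_{80}<\varepsilon/2$. Take $p=(1-\eta)q^2+\eta$ with $\eta>0$ small.
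\end{proof}

\begin{proof}[Proof of Theorem \ref{fast}]
We expand the accumulated discrepancy in Gaussian wave packets and push each coefficient towards zero according to its sign. Steering of this kind goes back to Blackwell \cite{Bl}, and Dwivedi \emph{et al.}\ \cite{DFGR} apply it to Haar coefficients in order to thin a uniform sample. Here the state is not exactly observed, and every correction is blurred by the unknown shift $\zeta_t$.

\emph{Step 1: wave packets.} Let $a=s/4$ and $b=1+4/s$. For $z=(y,\omega)\in\R^2$ put
\[
\psi_z(x)=e^{b\omega^2/2}e^{\ii b\omega(x-y)}\gamma_a(x-y),\qquad\Psi_z(x)=e^{\ii\omega(x-y)}\gamma_{1+a}(x-y).
\]
Taking Fourier transforms shows that $\psi_z*\gamma_1=\Psi_z$. Both functions have integral $\iota(z)=e^{-(1+a)\omega^2/2}$. Define
\[
\V f(z)=\Big(2\pi\int\gamma_a\gamma_{1+a}\Big)^{-1}\int f(x)\gamma_a(x-y)e^{-\ii\omega(x-y)}dx .
\]
If $f$ is continuous and both $f$ and $\V f$ are integrable, Fourier inversion gives $f=\int\V f(z)\Psi_z\,dz$. If moreover $f$ is real with integral zero, then
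\begin{equation}\label{inv}
f=\re\int\V f(z)\,\big(\Psi_z-\iota(z)\mu\big)\,dz .
\end{equation}

Let $c(z)=\varepsilon\exp(-y^2/6a-2b\omega^2)$. For a measurable $U:\R^2\to\mathbb C$ with $|U|\le2$, set
\[
\nu^U=\nu-\re\int c(z)U(z)\big(\psi_z-\iota(z)\nu\big)\,dz .
\]
The function $\int c(z)|\psi_z|\,dz$ is a constant multiple of $\varepsilon\gamma_s$, and $\inf p>0$. So we can fix $\varepsilon>0$ such that every $\nu^U$ is a probability density lying between $\nu/2$ and $2\nu$.

A Gaussian integration gives, for $z'=(y',\omega')$,
\[
|\V\psi_{z'}(z)|=C\exp\Big(\frac{b\omega'^2}2-\frac{(y-y')^2}{4a}-\frac a4(\omega-b\omega')^2\Big).
\]
Likewise $|\V\nu(z)|$ is at most a polynomial times $\exp(-y^2/10a-2a\omega^2/5)$. Differentiation in $y$ only adds polynomial factors. Integrating against $c(z')$, we see that $\V\nu^U$ and $\partial_y\V\nu^U$ are bounded, uniformly in $U$, by a polynomial times
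\[
\exp\Big(-\frac{y^2}{10a}-\frac{\omega^2}{2(8/s+b/3)}\Big).
\]
Put $\Omega=9/s+b/3$ and $g_z(x)=\exp\big(-\frac{(y-x)^2}{2(5a+1)}-\frac{\omega^2}{2\Omega}\big)$. Treating $|x-x'|\le1$ and $|x-x'|>1$ separately, we obtain
\begin{equation}\label{hold}
|\V\nu^U(y-x,\omega)-\V\nu^U(y-x',\omega)|\le C|x-x'|^{1/4}\big(g_z(x)+g_z(x')\big).
\end{equation}

Let $h(z)=(1+|y|)^{-3/2}(1+|\omega|)^{-3/2}$, which is integrable. Then
\begin{equation}\label{g}
g_z(x)\le Ch(z)(1+|x|)^{3/2},\qquad
\|g_z\|_{L^3(\gamma_1)}^2\le\sigma^2(z):=\exp\Big(-\frac{y^2}{5a+4}-\frac{\omega^2}\Omega\Big).
\end{equation}
Comparing exponents, we find $\vartheta\in[0,1)$, depending only on $s$, such that
\begin{equation}\label{cmp}
\sigma^2\le Ch^2c^{1-\vartheta}.
\end{equation}
If $s\ge80$, then $5a+4<6a$ and $2b\Omega\le2\cdot1.05\cdot0.4625<1$, so we take $\vartheta=0$. We put $\rho=\vartheta/(1+\vartheta)$.

\emph{Step 2: the feedback.} We work under $\PP$, with $\W_t=\sigma(W_r-W_1,\,1\le r\le t)$. For $j\ge1$ define recursively the following random functions of $z$, and the densities $\nu_j$ and $f_j$:
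\begin{gather*}
M_j=\sum_{1\le i<j}\E(n_i\mid\W_j),\qquad D_j=M_j-c\sum_{1\le i<j}U_i,\qquad U_j=\operatorname{sgn}\re D_j+\ii\operatorname{sgn}\im D_j,\\
\nu_j=\nu^{U_j},\qquad f_j=\int_j^{j+1}\nu_j(\cdot-\zeta_t)\,dt,\qquad n_j=\V(f_j-\nu_j*\gamma_1).
\end{gather*}
By (\ref{zeta}) the conditional expectations are explicit Gaussian integrals. Thus $\nu_j$ is a fixed measurable function of the increments of $W$ on $[1,j]$, and $\E(n_j\mid\W_j)=0$.

For an integer $u$ let $\widetilde D_u=\sum_{1\le j<u}(n_j-cU_j)$. By (\ref{inv}) and the definition of $\nu^U$,
\begin{equation}\label{disc}
\sum_{1\le j<u}(f_j-\mu)=\re\int\widetilde D_u(z)\big(\Psi_z-\iota(z)\mu\big)\,dz .
\end{equation}
The $L^1$ norm of this function is at most $2\int|\widetilde D_u(z)|\,dz$.

\emph{Step 3: an exponential estimate.} Fix $z$ and $0<\alpha\le1/h(z)$. No constant below depends on them. Write
\[
n_i=\sum_{l\ge1}d_{i,l},\qquad d_{i,l}=\E(n_i\mid\W_{i+l})-\E(n_i\mid\W_{i+l-1}).
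\]
Let $\zeta'$ and $n_i'$ be obtained by replacing the increments of $W$ on $[i+l-1,i+l]$ by an independent copy. This leaves $\nu_i$ unchanged, and $d_{i,l}=\E(n_i-n_i'\mid\W_{i+l})$. For $t\in[i,i+1]$, the variables $\zeta_t$, $\zeta_t'$ and $N_t=e^{l/2}(\zeta_t-\zeta_t')$ are jointly independent of $\W_i$. They are centered Gaussian, the first two with variance $1$ and the third with bounded variance.

Let $\alpha_l=l^2(l+1)\alpha$. Since $l^3e^{-l/8}$ is bounded, (\ref{hold}) gives
\[
\alpha_l|n_i-n_i'|\le\int_i^{i+1}\Theta_t\,dt,\qquad\Theta_t=C\alpha|N_t|^{1/4}\big(g_z(\zeta_t)+g_z(\zeta_t')\big).
\]
By (\ref{g}), $\Theta_t\le C(1+|N_t|+|\zeta_t|+|\zeta_t'|)^{7/4}$, and the right side has exponential moments of all orders. H\"older's inequality then gives $\E(\Theta_t^2e^{\Theta_t})\le C\alpha^2\sigma^2$. Using $e^x\le1+x+x^2e^{|x|}$ and Jensen's inequality for the convex function $x^2e^{|x|}$, we get
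\begin{equation}\label{one}
\E\big(\exp(\pm\alpha_l\re d_{i,l})\mid\W_i\big)\le\exp(C_1\alpha^2\sigma^2).
\end{equation}

Now let $R=\sum_l\sum_{i\in I_l}d_{i,l}$, where each $I_l$ is a deterministic interval of at most $l\ell$ integers. Split $I_l$ into its $l$ residue classes modulo $l$. Each class has at most $\ell$ elements, and within a class (\ref{one}) can be applied successively. Give each class the weight $1/(l^2(l+1))$. These weights sum to $1$ over all classes and all $l$, so by convexity
\begin{equation}\label{many}
\E\exp(\pm\alpha\re R)\le\exp(C_1\ell\alpha^2\sigma^2).
\end{equation}
The same holds for $\im R$. The estimate applies to $R=M_u-M_i$ with $\ell=u-i$, and to $R=\widetilde D_u-D_u$ with $\ell=1$.

\emph{Step 4: size of the discrepancy.} Choose $\alpha=1/(\Lambda h(z)u^\rho)$. If the constant $\Lambda\ge1$ is large enough, (\ref{cmp}) yields
\[
C_1\alpha^2\sigma^2\le(\alpha c)^{1-\vartheta}u^{-\vartheta}\le\alpha c+1/u\le C .
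\]
We have $D_1=0$ and $D_{j+1}-D_j=M_{j+1}-M_j-cU_j$. Consider the last index $i<u$ at which $\re D_i$ is zero or has the sign opposite to that of $\re D_u$. This gives
\[
|\re D_u|\le2c+\max_{1\le i<u}\big(|\re(M_u-M_i)|-c\,(u-i)\big),
\]
and similarly for the imaginary part. Bound the exponential of the maximum by a sum and use (\ref{many}). We find that $\E e^{\alpha|\re D_u|}$ and $\E e^{\alpha|\im D_u|}$ are at most $Cu$. Adding the two parts of $\widetilde D_u-D_u$ and using convexity, we get $\E\exp(\alpha|\widetilde D_u(z)|/4)\le Cu$ for all $z$. Jensen's inequality for the probability density $h/\!\int h$ now gives
\[
\E\exp\Big(\frac{\int|\widetilde D_u(z)|\,dz}{4\Lambda u^\rho\int h}\Big)\le Cu .
\]
By the Borel-Cantelli lemma and (\ref{disc}), $\PP$-almost surely,
\begin{equation}\label{L1}
\Big\|\int_1^u\big(\nu_{\lfloor t\rfloor}(\cdot-\zeta_t)-\mu\big)dt\Big\|_{L^1}=O(u^\rho\log u),
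\end{equation}
first for integer $u$ and then for real $u$.

Since $W_t-W_1=\zeta_1-\zeta_t+\frac12\int_1^t\zeta_r\,dr$, the event (\ref{L1}) depends only on $\{\zeta_t,\,t\ge1\}$. By (\ref{equiv}), it holds $P_\theta$-almost surely for every $\theta$.

\emph{Step 5: the estimator.} Put $\nu_0=\nu$ and $r_i=t_{i^2}$. For $i^2\le k<(i+1)^2$, let $q_k$ be the quantile of order $(k-i^2+\frac12)/(2i+1)$ of $\nu_{\lfloor r_i\rfloor}$, and define
\[
\theta_k^*=\frac{Y_{i^2}+q_k\sqrt{1+S_{i^2}}}{1+S_{i^2}}=m_{r_i}+e^{-r_i/2}q_k .
\]
This uses only the path of $X$ on $[0,i^2]$.

Fix $\theta>0$ and set $x_t=\zeta_{r_i}+q_k$ for $t\in[\bar t_k,\bar t_{k+1})$. Then $G_k=x_t/R_k$, where $R_k=(2\theta e^{r_i}/k)^{1/2}=1+O(k^{-1/3})$ by (\ref{clock}). So Lemma \ref{ratio} applies, and it remains to bound $\Delta_u(x,\mu)$.

The block $[\bar t_{i^2},\bar t_{(i+1)^2})$ has length $O(1/i)$. It consists of $2i+1$ intervals whose lengths agree up to a factor $1+O(1/i)$. Hence the normalized occupation measure of $x$ on this block is within Kolmogorov distance $O(1/i)$ of $\nu_{\lfloor r_i\rfloor}(\cdot-\zeta_{r_i})$.

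For $t$ in the block and $i$ large, $|t-r_i|\le e^{-2t/5}$ by (\ref{clock}). Therefore $\lfloor t\rfloor=\lfloor r_i\rfloor$ outside a set of times of finite measure, and $|\zeta_t-\zeta_{r_i}|\le e^{-t/6}$ by (\ref{mod}). The densities $\nu_j$ are uniformly bounded, so all these errors are integrable in $t$. From (\ref{L1}) we get $\Delta_u(x,\mu)=O(u^\rho\log u)$, and Lemma \ref{ratio} gives the theorem.
\end{proof}

\begin{remark}
Since $q_k=O(\sqrt{\log k})$, these estimators are strongly consistent. They are designed for the almost sure limit theorem, and we do not claim that $G_k$ also converges in distribution.
\end{remark}

\end{document}
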